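# Analysis of Age of Incorrect Information under Unbounded Delay: Exact Distributions for Threshold Policies and the Optimal Threshold for Symmetric Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Incorrect Information (AoII) when updates cross a non-preemptive channel and the receiver keeps the last value delivered. For a binary symmetric source and bounded i.i.d. delays, Chen and Ephremides obtained the expected AoII of a threshold policy from a linear system that grows with the threshold and the maximum delay. We allow losses and all i.i.d. delays of finite mean. For every irreducible $N$-state source with positive self-transition probabilities, we obtain the AoII distribution and its mean from linear systems with at most $N^2$ unknowns. For symmetric sources with nonnegative correlation and positive thresholds, we give explicit formulas for the distribution, valid even for stationary ergodic delays and losses. For these sources and i.i.d. channels, we also identify a threshold that is optimal among all causal policies. In that setting, we determine the exact worst-case ratio between the expected AoII of threshold one and the optimum. It is about $1.28$ for $N=2$ and is asymptotic to $\sqrt{N/8}$.

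## I. Introduction

A remote monitor needs information that is both recent and correct. The Age of Information [2] measures only how recent it is. The Age of Incorrect Information (AoII) [3] measures how long the monitor has been wrong. A natural way to control it is a threshold policy, which sends an update when the channel is free and the AoII is at least $\tau$.

For symmetric sources, threshold policies have closed-form performance when a transmission takes at most one slot [3], [4]. Random delay is harder, because an update can become obsolete while it blocks the channel. Preemption changes this problem and is studied in [5], [6]. In particular, Cosandal, Ulukus and Akar [6] treat general sources and phase-type delays when an update is abandoned as soon as the source changes.

The closest work without preemption is by Chen and Ephremides. In [1], they take a binary symmetric source and i.i.d. transmission times bounded by $t_{max}$. They compute the expected AoII from a linear system of size $t_{max}+\tau+2$, and solve this system for $\tau\in\{0,1\}$. In [7], they prove that $\tau=1$ is optimal in the same model under a sufficient condition, and use value iteration when that condition fails.

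We make four contributions. Throughout, the delay has finite mean and may be unbounded, and updates may be lost.

1. For i.i.d. channels and irreducible $N$-state sources with positive self-transition probabilities, we find the AoII distribution and mean for every finite threshold. The linear systems have at most $N^2$ unknowns, whatever the threshold and the delay (Theorems 1 and 3).
2. For symmetric sources with nonnegative correlation and every $\tau\ge1$, we eliminate the linear system and allow stationary ergodic channels (Theorems 2 and 3).
3. For these sources and all i.i.d. channels, we give an optimal policy, with no further condition on the delay (Theorem 4). Its threshold can exceed one even in the model of [1]. This is an AoII counterpart of the benefit of waiting that Sun et al. [8] found for the Age of Information.
4. In the same setting, we find the sharp worst-case loss of threshold one (Theorem 5).

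Section II describes the system, Section III states the results, and Section IV gives examples. The appendices contain the full proofs.

## II. System Overview

### A. System Model

Time is slotted. The source $X_k$ is a Markov chain on $N\ge2$ states. Its transition matrix $P$ is irreducible, and $P_{xx}>0$ for every $x$. We call the source *symmetric* if $P_{xy}=p$ for all $x\ne y$, where $0<p\le1/N$. The source of [1] is the symmetric source with $N=2$.

The transmitter may start a transmission in any slot in which the channel is free. Transmission $i=0,1,\dots$ has a *mark* $\xi_i=(T_i,D_i)$, where $T_i\in\{1,2,\dots\}$ is its duration and $D_i\in\{0,1\}$ indicates delivery. If it starts in slot $k$, it carries $X_k$ and occupies slots $k,\dots,k+T_i-1$. In slot $k+T_i$ the channel is free again, and the receiver's estimate becomes $\hat X_{k+T_i}=X_k$ if $D_i=1$. The estimate changes in no other way.

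Feedback is immediate, and the marks are independent of the source. Initially, $X_0=\hat X_0$ is a fixed state and the channel is free.

### B. Age of Incorrect Information

The AoII is
$$\Delta_k=k-\max\{j\le k: X_j=\hat X_j\}.$$
A *causal policy* decides in slot $k$ using $X_0,\dots,X_k$, the marks of completed transmissions, and independent randomization. We are interested in
$$F_n=\lim_{K\to\infty}\frac1K\sum_{k<K}\Pr(\Delta_k\ge n),\qquad \bar\Delta=\lim_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\Delta_k .$$
For threshold policies, the existence of these limits is part of our results.

### C. System Dynamics

Write $(T,D)=\xi_0$. We always assume $m=\mathbb ET<\infty$ and $\Pr(D=1)>0$. We consider two classes of channels.

- **Assumption A:** The marks are i.i.d. The two components of a mark may be dependent.
- **Assumption B:** The marks are part of a stationary ergodic sequence $(\xi_i)_{i\in\mathbb Z}$.

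Assumption A implies Assumption B. It covers both channels of [1]. Guaranteed delivery is the case $D=1$, $T\le t_{max}$. A timeout applied to a delay $T'$ is the case $T=\min\{T',t_{max}\}$, $D=\mathbb 1\{T'\le t_{max}\}$.

For a symmetric source, put
$$q=1-p,\qquad \lambda=1-Np,\qquad \theta=\frac{N-1}{Np},$$
with the convention $0^0=1$. Let $\mathcal G_k$ be generated by all the marks, the randomization, and $X_0,\dots,X_k$. Then $\hat X_{k+1}$ is $\mathcal G_k$-measurable, so every policy satisfies
$$\Pr(X_{k+1}\ne\hat X_{k+1}\mid\mathcal G_k)=q-\lambda\mathbb 1\{X_k=\hat X_{k+1}\}. \tag{1}$$
In particular,
$$\Pr(\Delta_k\ge n)\le q^n. \tag{2}$$

## III. AoII Analysis

**Definition 1 (Threshold policy).** For an integer $\tau\ge0$, policy $\tau$ starts a transmission exactly when the channel is free and $\Delta_k\ge\tau$. Its expected AoII is $\bar\Delta_\tau$.

As in [1], we treat a transmission as a single step. A *cycle* runs from one transmission start to the next. Our analysis rests on the following observation. At a start, the AoII is at least $\tau$, and it remains so until it resets. Hence the evolution of $\min\{\Delta_k,\tau\}$ during a cycle does not depend on the AoII at its start. Neither does the timing of the next transmission.

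### A. Multi-step Transition Probabilities

Let $Z_k=(X_k,\hat X_k)$. Let $J_y$ be the $N\times N$ identity matrix with its $(y,y)$ entry replaced by zero. For $t\ge0$ and $d\in\{0,1\}$, we define matrices $U_n(t,d)$ indexed by pairs. In row $(x,y)$, put $y'=x$ if $d=1$ and $y'=y$ if $d=0$, and set
$$U_0(t,d)[(x,y),(x',y')]=(P^t)_{xx'},$$
$$U_n(t,d)[(x,y),(x',y')]=\big(P^{t-l}(J_yP)^lJ_{y'}\big)_{xx'},\qquad n\ge1,\quad l=\min\{n-1,t\}.$$
All other entries are zero. Note that $U_n(t,d)=U_{t+1}(t,d)$ for $n\ge t+1$.

**Lemma 1.** Count time from the start of a transmission with mark $(t,d)$, and suppose $Z_0=z$ and $\Delta_0=j$. For $n\ge0$,
$$\Pr(Z_t=z',\Delta_t\ge n)=U_n(t,d)[z,z']\,\mathbb 1\{j\ge n-t\}.$$
At a time $0\le k<t$, the same formula holds with $(k,0)$ in place of $(t,d)$.

*Proof.* The factors $J_y$ enforce a run of errors. See Appendix A. ∎

For a symmetric source, scalars suffice. For $n,t\ge1$ and $l=\min\{n,t\}$, define
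$$g_k=\frac{q^k+(N-2)\lambda^k}{N-1},\qquad \delta_n(t)=\lambda^{t-l}g_{l-1}+(1-\lambda^{t-l})\frac{q^{l-1}}N,$$
$$u_1(t,d)=\frac{N-1+\lambda^t}N-d\lambda^t,\qquad u_{n+1}(t,d)=q^l\,\frac{N-1+\lambda^{t-l}}N-d\lambda\delta_n(t).$$

**Lemma 2.** In Lemma 1, let the source be symmetric and $j\ge1$. For $n\ge1$,
$$\Pr(\Delta_{t-1}\ge n,\ X_{t-1}=X_0)=\delta_n(t)\mathbb 1\{j\ge n+1-t\},$$
$$\Pr(\Delta_t\ge n)=u_n(t,d)\mathbb 1\{j\ge n-t\}.$$
In particular, $u_n(t,d)$ is nonincreasing in $n$ and constant for $n\ge t+1$.

*Proof.* We diagonalize the source with one state removed. See Appendix B. ∎

**Remark 1.** For $N=2$, the second formula is the tail form of the probabilities in [1, Lemmas 1 and 2]. In this case $\delta_n(t)=q^{l-1}(1+\lambda^{t-l})/2$, and geometric summation gives
$$u_{n+1}(t,1)=p\,\delta_n(t),\qquad p\sum_{n=1}^t\delta_n(t)=\frac{1-\lambda^t}2. \tag{3}$$

### B. Stationary Distribution

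We begin with a general source. Let $\mathcal Z$ be the set of pairs $(x,y)$ with $x\ne y$ if $\tau\ge1$, and the set of all pairs if $\tau=0$. Put $\bar U_n=\mathbb EU_n(T,D)$ and
$$B[(x,y),(x',y')]=P_{xx'}\mathbb 1\{y'=y\ne x'\},\qquad A_j=\sum_{i=1}^j(\bar U_i-\bar U_{i+1})B^{j-i}.$$
Below, a dot denotes summation over the source coordinate, and $\mathbf 1$ is the all-ones column. Let $M_0$ vanish outside the columns $(y,y)$, and set
$$M_0[z,(y,y)]=\frac{(\bar U_0-\bar U_{\tau+1}-A_\tau)[z,(\cdot,y)]}{B^\tau[(y,y),(\cdot,y)]},\qquad M_j=M_0B^j+A_j. \tag{4}$$
The denominator is positive because the source can leave $y$ and then stay where it is.

**Theorem 1.** Under Assumption A, let $0\le\tau<\infty$. There is a unique probability row vector $\nu$ supported on $\mathcal Z$ such that
$$\nu=\nu(M_\tau+\bar U_{\tau+1}). \tag{5}$$
Put $L_\tau=m+\sum_{j=0}^{\tau-1}\nu M_j\mathbf 1$, and define
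$$s_n=\nu\quad(n\le\tau),\qquad s_n=\mathbb E[s_{n-T}U_n(T,D)]\quad(n>\tau). \tag{6}$$
The transmission rate is $1/L_\tau$, and for every $n\ge0$,
$$F_n=\frac1{L_\tau}\Big(\sum_{k\ge0}\Pr(T>k)\,s_{n-k}U_n(k,0)+\sum_{j=n}^{\tau-1}\nu M_j\Big)\mathbf 1. \tag{7}$$

*Proof.* The pairs seen at transmission starts form a finite Markov chain, and $M_j$ counts visits to AoII level $j$ between transmissions. See Appendix C. ∎

**Remark 2.** System (5) has at most $N^2$ unknowns, and (6) is a forward recursion. The unknowns $\pi_j$ of [1, Theorem 1], the probabilities of a free channel with AoII $j$, equal $\nu M_j\mathbf 1/L_\tau$ for $j<\tau$ and $(s_j-s_{j+1})\mathbf 1/L_\tau$ for $j\ge\tau$.

For a symmetric source, the marks need not be independent. Define
$$h_1=\frac1{(N-1)p},\qquad h_n=\frac N{N-1}q^{1-n}\quad(n\ge2),\qquad e_n=1-\mathbb Eu_n(T,D).$$
For an integer $n$, let $n_i=n-\sum_{j=1}^{i-1}T_{-j}$ and
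$$\Lambda_n=\prod_{i\ge1:\ n_i>\tau}u_{n_i}(\xi_{-i}).$$
This product is finite, and it equals one for $n\le\tau$.

**Theorem 2.** Under Assumption B, let the source be symmetric and $1\le\tau<\infty$. The transmission rate is $1/L_\tau$, where
$$L_\tau=m+\sum_{n=1}^\tau h_ne_n. \tag{8}$$
The AoII distribution is given by
$$F_1=\frac{N-1}N-\frac{\mathbb E[D\lambda^T]}{NpL_\tau},\qquad F_n=q^{n-1}F_1-\frac\lambda{L_\tau}\sum_{j=1}^{n-1}q^{n-1-j}\,\mathbb E\big[D\,\delta_j(T)\Lambda_{j+1-T}\big]. \tag{9}$$

*Proof.* We construct stationary cycles backward in time, in the manner of Loynes [9], and apply rate conservation [10] at each AoII level. Appendix D gives both steps in full. ∎

### C. Expected AoII

For a general source, let $W=\mathbb EU_{T+1}(T,D)$. For a symmetric source, define the following constants, none of which depends on $\tau$:
$$\beta=\mathbb E[Dg_{T-1}],\qquad w=\mathbb Eu_{T+1}(T,D)=\mathbb Eq^T-\lambda\beta,\qquad b=\frac\beta{1-w},$$
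$$a=\mathbb E\Big[D\Big(\frac{\lambda^{T-1}}{Np}+\sum_{n=1}^{T-1}\delta_n(T)\Big)\Big],\qquad c=\mathbb E\sum_{n=1}^Tu_n(T,D).$$

**Theorem 3.**

1. In the setting of Theorem 1, $I-W$ is invertible and
$$\bar\Delta_\tau=\frac1{L_\tau}\Big(\sum_{k\ge0}\Pr(T>k)\Big[\nu\sum_{n=1}^kU_n(k,0)+\sigma U_{k+1}(k,0)\Big]+\sum_{j=0}^{\tau-1}j\nu M_j\Big)\mathbf 1<\infty,$$
where
$$\sigma=\nu\Big(\tau I-\sum_{n=1}^\tau\bar U_n+\mathbb E\sum_{n=1}^TU_n(T,D)\Big)(I-W)^{-1}. \tag{10}$$
2. In the setting of Theorem 2,
$$\bar\Delta_\tau=\theta-\frac\lambda{pL_\tau}\Big(a+\mathbb E\Big[Dg_{T-1}\sum_{n\ge1}\Lambda_n\Big]\Big). \tag{11}$$
3. For a symmetric source under Assumption A and every $1\le\tau<\infty$,
$$\boxed{\ \bar\Delta_\tau=\theta-\frac\lambda p\,\Gamma_\tau,\qquad \Gamma_\tau=\frac{a+bc+b\sum_{n=1}^\tau e_n}{m+\sum_{n=1}^\tau h_ne_n}.\ } \tag{12}$$

*Proof.* We sum the tails in Theorems 1 and 2. See Appendix E. ∎

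These formulas also limit the effect of dependence between transmissions.

**Corollary 1.** In the setting of Theorem 2, the transmission rate and $F_1,\dots,F_{\tau+1}$ depend on the channel only through the law of one mark. If $N=2$ and $D=1$ almost surely, two such channels with the same one-mark law have expected AoIIs that differ by at most $1-2p$.

*Proof.* Dependence enters only through the excess of the starting AoII over $\tau$. See Appendix F. ∎

### D. Optimal Threshold

By (12), $\Gamma_{\tau+1}$ is a weighted average of $\Gamma_\tau$ and $b/h_{\tau+1}$. The second quantity decreases geometrically. This identifies the best threshold, and the next theorem shows that no other causal policy does better.

**Theorem 4.** For a symmetric source under Assumption A,
$$\tau^*=\min\{\tau\ge1: h_{\tau+1}\Gamma_\tau\ge b\}$$
is finite, and every causal policy satisfies
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\Delta_k\ge\bar\Delta_{\tau^*}.$$
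If $p<1/N$, threshold one is optimal if and only if $h_2\Gamma_1\ge b$.

*Proof.* We solve the optimality inequalities explicitly and use a verification argument of the standard kind [11]. See Appendix G. ∎

Threshold one requires no knowledge of the channel. The next result gives the exact worst-case cost of using it.

**Theorem 5.** Fix $N\ge2$, and let $r(x)=N(x-1+e^{-x})$. Over all symmetric $N$-state sources and all channels satisfying Assumption A,
$$\sup\frac{\bar\Delta_1}{\bar\Delta_{\tau^*}}=\rho_N,\qquad\text{where}\quad\rho_N=1+\sup_{x>0}\frac{r(x)}{(1+r(x))(e^x-1)}.$$
The supremum is unchanged if only lossless channels with two possible delays are allowed. Moreover, $\rho_N\le1+\sqrt{N/8}$, and $\rho_N/\sqrt{N/8}\to1$ as $N\to\infty$.

*Proof.* We bound the increments of (12) by an integral. Slow sources with rare, long delays approach the bound. See Appendix H. ∎

## IV. Numerical Results

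The values below are evaluations of the formulas, not simulations. Take $N=2$, $D=1$, and i.i.d. delays, and let $G(z)=\mathbb Ez^{T-1}$. Equations (3) and (12) give
$$b=\frac{G(q)}{1-pG(q)},\qquad \Gamma_1=\frac{\frac1{2p}+G(\lambda)+\frac b2\big(1-\lambda G(\lambda)\big)}{m+\frac1{2p}\big(1+\lambda G(\lambda)\big)}.$$
For $p<1/2$, threshold one is optimal exactly when $\Gamma_1\ge bq/2$.

- Let $p=1/4$, and let $T$ equal $1$ or $21$ with equal probability. Then $\Gamma_1\approx0.2011$ and $bq/2\approx0.2151$. Threshold one is not optimal, and $\tau^*=2$.
- Let $p=0.01$, and let $T=1$ with probability $0.99$ and $T=15001$ otherwise. Then $\bar\Delta_1\approx29.97$, while $\tau^*=63$ and $\bar\Delta_{63}\approx23.82$.

Both examples belong to the model of [1] and [7]. The second has ratio about $1.26$, close to the worst case $\rho_2\approx1.28$. For larger sources, $\rho_{10}\approx1.84$ and $\rho_{100}\approx4.22$.

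## V. Conclusion

Under a threshold policy, the AoII at one transmission start does not affect when the next one occurs. For i.i.d. channels, this reduces the analysis to linear systems whose size depends only on the source. For symmetric sources, it gives explicit formulas for ergodic channels. For symmetric sources and i.i.d. channels, it also gives the optimal policy and the sharp loss of threshold one. We do not determine the optimal policy for asymmetric sources or dependent marks.

## Appendix A: Proof of Lemma 1

Let $z=(x,y)$. The estimate is $y$ at times $0,\dots,t-1$ and $y'$ at time $t$. The case $n=0$ is immediate.

For $1\le n\le t$, the event $\Delta_t\ge n$ means that the estimate is wrong at times $t-n+1,\dots,t$. Jointly with $X_t=x'$, it has probability $(P^{t-n+1}(J_yP)^{n-1}J_{y'})_{xx'}$.

For $n\ge t+1$, the event means that $j+t\ge n$ and the estimate is wrong at all times $0,\dots,t$. The latter condition gives the factor $((J_yP)^tJ_{y'})_{xx'}$.

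At a time $k<t$, the same argument applies with an unchanged estimate. ∎

## Appendix B: Proof of Lemma 2

Let $Z_0=(x,y)$, where $x\ne y$. The law of $X_k$ is a mixture of the point mass at $x$, with weight $\lambda^k$, and the uniform law. This gives $u_1$.

Deleting state $y$ from $P$ leaves the matrix $\lambda I+p\mathbf 1\mathbf 1^{\mathsf T}$ of order $N-1$. Its $k$th power has row and column sums $q^k$ and diagonal entries $g_k$.

Put $l=\min\{n,t\}$. The event $\Delta_{t-1}\ge n$ holds exactly when $j\ge n+1-t$ and the source avoids $y$ at times $t-l,\dots,t-1$. By the law of $X_{t-l}$, this avoidance has probability $q^{l-1}(N-1+\lambda^{t-l})/N$. Jointly with $X_{t-1}=x$, it has probability $\delta_n(t)$. This proves the first formula.

On the event $\Delta_{t-1}\ge n$, equation (1) shows that the next slot is in error with conditional probability $q-d\lambda\mathbb 1\{X_{t-1}=x\}$. This gives $u_{n+1}$. Monotonicity in $n$ follows by taking $j$ large. ∎

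## Appendix C: Proof of Theorem 1

**Recurrence.** Before each decision, record $Z_k$, $\Delta_k$, and the value and elapsed time of any update in flight. This is a countable Markov chain. Let $o$ be its initial state.

From any waiting slot, a transmission starts within $\tau$ slots with probability bounded below. Indeed, the source can leave the estimate if necessary and then stay fixed. Thus cycle lengths have uniformly bounded conditional means.

Suppose a transmission carries $x$. Each of the following events has probability bounded below, independently of the starting AoII.

- The update is delivered and the source stays at $x$. The channel then becomes free with pair $(x,x)$.
- For a given $x'\ne x$ with $P_{xx'}>0$, the update is delivered, the source makes its only move to $x'$ in the last step, and it stays there until the next start. The next transmission then carries $x'$.

By irreducibility of $P$, the chain therefore visits $o$ by the end of the next $N$ transmissions with probability bounded below. Hence $o$ is positive recurrent.

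Let $\pi$ be the stationary law on the class of $o$. Time averages of probabilities converge to $\pi$. Conditioning $\pi$ on a transmission start gives the stationary law of the chain observed at starts. Let $(Z,S)$ be the pair and the AoII under this law.

**The chain of pairs.** Consider a start with pair $z\in\mathcal Z$ and any compatible AoII that is at least $\tau$. For $0\le j\le\tau$, let $\tilde M_j[z,z']$ be the expected number of slots with pair $z'$ and AoII $j$, counted from the slot in which the channel becomes free through the next start, inclusive.

The indicator in Lemma 1 equals one for $n\le\tau+1$. A counted slot at level $j\ge1$ is either the first counted slot or follows a waiting slot at level $j-1$. Therefore, in the rows indexed by $\mathcal Z$,
$$\tilde M_j=\bar U_j-\bar U_{j+1}+\tilde M_{j-1}B=\tilde M_0B^j+A_j.$$

The next start occurs either at level $\tau$ or immediately at a higher level. Its pair has law $(\tilde M_\tau+\bar U_{\tau+1})[z,\,\cdot\,]$. The estimate does not change during the wait, so
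$$(\tilde M_0B^\tau+A_\tau+\bar U_{\tau+1})[z,(\cdot,y)]=\bar U_0[z,(\cdot,y)].$$
The matrix $\tilde M_0$ is supported on the columns $(y,y)$, and $B$ preserves the estimate. Solving this equation gives (4), so $\tilde M_j=M_j$ in these rows.

Thus the pairs at starts form a Markov chain on $\mathcal Z$ with kernel $M_\tau+\bar U_{\tau+1}$. It has only one closed class, since $o$ is reached from every start. Hence (5) has a unique solution $\nu$, which is the law of $Z$.

**The AoII.** For $n\le\tau$, we have $\Pr(Z=z,S\ge n)=\nu[z]$. For $n>\tau$, a start has AoII at least $n$ exactly when the preceding transmission ends with AoII at least $n$, and then there is no wait. Lemma 1, stationarity, and induction on $n$ give $\Pr(Z=z,S\ge n)=s_n[z]$.

The mean cycle length is $L_\tau$. By Lemma 1, the first sum in (7), applied to $\mathbf 1$, is the mean number of transmission slots in a cycle with AoII at least $n$. The second sum counts such waiting slots. The cycle formula for a positive recurrent chain now gives the rate and (7). ∎

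## Appendix D: Proof of Theorem 2

**Waiting times.** While the estimate is fixed, the AoII moves from $0$ to $1$ with probability $(N-1)p$ and otherwise stays at $0$. From $j\ge1$, it moves to $j+1$ with probability $q$ and otherwise to $0$.

Put $H_j=\sum_{n=1}^jh_n$. Induction shows that
$$(N-1)p\,h_1=1,\qquad qh_{j+1}=1+pH_j\quad(j\ge1). \tag{13}$$
These are the first-step equations for the mean passage times from level $n-1$ to level $n$. Hence the mean wait from level $j$ is $\sum_{n=1}^\tau h_n\mathbb 1\{j<n\}$. By Lemma 2, a cycle with mark $(t,d)$ has mean length $t+\sum_{n=1}^\tau h_n(1-u_n(t,d))$. Its average over the mark is (8).

**Stationary cycles.** At each start, relabel the states so that the pair is $(1,2)$. By symmetry and the strong Markov property, we may generate cycle $i$ from its own source path $\omega_i$ started at $1$. The paths $\omega_i$, $i\in\mathbb Z$, are i.i.d. and independent of the marks. The sequence $(\xi_i,\omega_i)$ is ergodic, being the product of an ergodic sequence and an independent i.i.d. sequence.

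Let $S_i\ge\tau$ be the AoII at start $i$. The length of cycle $i$ is a function of $(\xi_i,\omega_i)$ alone, while $S_{i+1}$ is a function of $(S_i,\xi_i,\omega_i)$. If the estimate is correct one slot after start $i$, then $S_{i+1}$ does not depend on $S_i$. This event is determined by $(\xi_i,\omega_i)$ and has probability at least $p$. It therefore occurs infinitely often in both time directions.

Running the recursion from the last such event defines a stationary sequence $\tilde S_i$, which is a function of $(\xi_j,\omega_j)_{j<i}$. Almost surely, $S_i=\tilde S_i$ for all large $i$.

By Birkhoff's theorem, every bounded function $f$ satisfies
$$\frac1K\sum_{i:\ \text{start }i\text{ is before }K}f(S_i,\xi_i,\omega_i)\longrightarrow\frac{\mathbb Ef(\tilde S_0,\xi_0,\omega_0)}{L_\tau} \tag{14}$$
almost surely. The sum has at most $K$ terms, so the expectations also converge. Taking $f=1$ gives the rate.

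Let $\boldsymbol\xi$ denote the whole mark sequence. For $n>\tau$, Lemma 2 gives
$$\Pr(\tilde S_i\ge n\mid\boldsymbol\xi)=u_n(\xi_{i-1})\Pr(\tilde S_{i-1}\ge n-T_{i-1}\mid\boldsymbol\xi). \tag{15}$$
For $n\le\tau$, the probability is one. Iterating yields $\Pr(\tilde S_0\ge n\mid\boldsymbol\xi)=\Lambda_n$.

**Rate conservation.** Define
$$\eta_k=\mathbb 1\{X_k=\hat X_{k+1}\}-\mathbb 1\{X_k=\hat X_k\}.$$
This variable vanishes except in the last occupied slot of a delivered transmission. For a transmission with mark $(t,d)$ and starting pair $(x,y)$, $x\ne y$, its mean in the last occupied slot is
$$d\big((P^{t-1})_{xx}-(P^{t-1})_{xy}\big)=d\lambda^{t-1}. \tag{16}$$
By (1),
$$\Pr(\Delta_{k+1}\ge1)=q-\lambda+\lambda\Pr(\Delta_k\ge1)-\lambda\mathbb E\eta_k.$$
Average over $k<K$ and apply (14), noting that at most one transmission straddles time $K$. Since $1-\lambda=Np>0$, the limit $F_1$ exists and has the value in (9).

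For $n\ge1$, equation (1) also gives
$$\Pr(\Delta_{k+1}\ge n+1)=q\Pr(\Delta_k\ge n)-\lambda\Pr(\Delta_k\ge n,\ X_k=\hat X_{k+1}).$$
The last event occurs exactly when $k$ is the last occupied slot of a delivered transmission, the source equals the value carried, and $\Delta_k\ge n$. By Lemma 2, (14), and induction, $F_{n+1}$ exists and
$$F_{n+1}=qF_n-\frac\lambda{L_\tau}\mathbb E\big[D\,\delta_n(T)\Lambda_{n+1-T}\big]. \tag{17}$$
Iterating (17) proves (9). ∎

## Appendix E: Proof of Theorem 3

**Part 1.** With positive probability, an update is delivered while the source stays fixed. Hence the largest row sum $\bar w$ of $W$ is less than one, and $I-W$ is invertible.

By (6), each partial sum $\Sigma_R=\sum_{n=1}^Rs_n\mathbf 1$ satisfies $\Sigma_R\le\tau+m+\bar w\Sigma_R$. Thus $\sigma=\sum_{n\ge1}s_n$ is finite. Since $s_j=\nu$ for $j\le0$,
$$\sum_{n\ge1}s_{n-t}U_n(t,d)=\nu\sum_{n=1}^tU_n(t,d)+\sigma U_{t+1}(t,d). \tag{18}$$

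Average (18) over the mark. On the left, the terms with $n\le\tau$ sum to $\nu\sum_{n=1}^\tau\bar U_n$. By (6), the others sum to $\sigma-\tau\nu$. This proves (10).

Summing (7) over $n\ge1$ and applying (18) gives the stated expression for $\sum_nF_n$. Hitting times of a finite irreducible chain have geometric tails. So $\sum_{n=1}^kU_n(k,0)\mathbf 1$ is bounded in $k$, and the expression is finite.

Finally, stationarity of $\pi$ implies $\pi(o)\Pr(\Delta_k\ge n)\le F_n$ for all $k$. Dominated convergence gives $\bar\Delta_\tau=\sum_{n\ge1}F_n$.

**Part 2.** By (2), we again have $\bar\Delta_\tau=\sum_{n\ge1}F_n$. Summing (17) gives
$$p\bar\Delta_\tau=F_1-\frac\lambda{L_\tau}\mathbb E\Big[D\sum_{n\ge1}\delta_n(T)\Lambda_{n+1-T}\Big].$$
For $n<T$, we have $\Lambda_{n+1-T}=1$. For $n\ge T$, we have $\delta_n(T)=g_{T-1}$. Substituting $F_1$ proves (11).

**Part 3.** Under Assumption A, $\Lambda_n$ is independent of $\xi_0$. By (15), the numbers $\mathbb E\Lambda_n$ satisfy the scalar form of (6), with $\nu=1$ and $u_n$ in place of $U_n$. Since $w\le q<1$, the summation in Part 1 gives
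$$\sum_{n\ge1}\mathbb E\Lambda_n=\frac{c+\sum_{n=1}^\tau e_n}{1-w}.$$
Substitution in (11) proves (12). ∎

## Appendix F: Proof of Corollary 1

If $n\le\tau+1$, every $\Lambda$ in (9) has index at most $\tau$ and equals one. Together with (8), this proves the first claim.

Now let $N=2$ and $D=1$. Put $\chi_{i,R}=\sum_{n=\tau+1}^{\tau+R}\Pr(\tilde S_i\ge n\mid\boldsymbol\xi)$ and $t=T_{i-1}$. By (15), monotonicity of $u_n$, and (3),
$$\chi_{i,R}\le\sum_{n=2}^{t+1}u_n(t,1)+pq^{t-1}\chi_{i-1,R-1}\le\tfrac12+\tfrac12\chi_{i-1,R-1}.$$
Induction from $R=0$ gives $\chi_{i,R}\le1$. Hence $\tau\le\sum_{n\ge1}\Lambda_n\le\tau+1$.

Also, $\lambda^t\ge1-2pt$ implies
$$L_\tau\ge\mathbb E\Big[T+\frac{1+\lambda^T}{2p}\Big]\ge\frac1p.$$
By (11), the two expected AoIIs differ by at most $\lambda\beta/(pL_\tau)\le\lambda=1-2p$. ∎

## Appendix G: Proof of Theorem 4

**The threshold.** We have $b>0$, $e_n\ge p$, and $\Gamma_1>0$. The number $\Gamma_{\tau+1}$ is the average of $\Gamma_\tau$ and $b/h_{\tau+1}$ with positive weights $L_\tau$ and $h_{\tau+1}e_{\tau+1}$. Thus
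$$\Gamma_\tau<\Gamma_{\tau+1}<b/h_{\tau+1}\qquad(1\le\tau<\tau^*). \tag{19}$$
Since $h_n\to\infty$, $\tau^*$ is finite.

Write $\tau=\tau^*$ and $\Gamma=\Gamma_{\tau^*}$. The sequence $h_n$ increases for $n\ge2$. By (19) and the definition of $\tau^*$,
$$\Gamma h_n\le b\quad(2\le n\le\tau),\qquad \Gamma h_n\ge b\quad(n>\tau). \tag{20}$$
Define
$$v_1=\Gamma h_1,\qquad v_n=\min\{\Gamma h_n,b\}\quad(n\ge2),\qquad V(j)=\sum_{n=1}^jv_n.$$

**The inequality for waiting.** Let $\Pi$ be the transition operator of the AoII when the estimate is fixed. We claim that
$$\Pi V(j)\le V(j)+\Gamma\qquad(j\ge0). \tag{21}$$
At $j=0$, equality follows from (13). For $j\ge1$, we have $\Pi V(j)-V(j)=qv_{j+1}-pV(j)$. If $j\le\tau$, this is at most $\Gamma(qh_{j+1}-pH_j)=\Gamma$. For $j\ge\tau$, it equals $qb-pV(j)$, which decreases in $j$. This proves (21).

**The inequality for transmitting.** For $j\ge1$, let
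$$Q(j)=a+\beta j-\Gamma m+\mathbb E\sum_{n=1}^{j+T}v_nu_n(T,D).$$
By Lemma 2, the last term is the mean of $V$ at the end of a transmission started at level $j$. We claim that
$$Q(j)\le V(j)\qquad(j\ge1). \tag{22}$$

For $j\ge\tau$, that last term equals
$$b(c+wj)+\sum_{n=1}^\tau(\Gamma h_n-b)(1-e_n).$$
Here $V(j)=\Gamma H_\tau+b(j-\tau)$ and $\beta+bw=b$. Therefore
$$Q(j)-V(j)=a+bc+b\sum_{n=1}^\tau e_n-\Gamma L_\tau=0.$$

For every $j\ge1$, monotonicity of $v_n$ on $n\ge2$ gives
$$Q(j+1)-Q(j)=\beta+\mathbb E[u_{T+1}(T,D)\,v_{j+1+T}]\ge\beta+wv_{j+1}\ge v_{j+1}.$$
The last step uses $v_{j+1}\le b$. Thus $Q-V$ is nondecreasing and eventually zero, which proves (22).

**Verification.** Fix a causal policy. Let $\psi(0)=0$ and $\psi(j)=(j-1)/p+1/(Np^2)$ for $j\ge1$. Direct substitution gives $\Pi\psi(j)=\psi(j)+\theta-j$.

With $\eta_k$ as in Appendix D, put $Y_k=\eta_k\big(\Delta_k+1/(Np)\big)$. By (1),
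$$\mathbb E[\psi(\Delta_{k+1})\mid\mathcal G_k]=\psi(\Delta_k)+\theta-\Delta_k-\frac\lambda pY_k.$$
Consequently,
$$\sum_{k<K}\mathbb E\Delta_k=K\theta-\mathbb E\psi(\Delta_K)-\frac\lambda p\,\mathbb E\sum_{k<K}Y_k. \tag{23}$$

Consider a slot in which the channel is free, and condition on the transmitter's history and decision. The next mark is independent of this information. There are three cases.

- If the policy waits, no $Y$ is earned, and (21) applies once.
- If it transmits at level zero, the estimate cannot change. No $Y$ is earned, and (21) applies $T$ times.
- If it transmits at level $j\ge1$, then (16) and Lemma 2 show that the mean sum of $Y$ over the transmission is $a+\beta j$. Then (22) applies.

In each case, the mean reward until the next free slot, plus the mean change of $V$, is at most $\Gamma$ times the mean elapsed time.

Let $\kappa$ be the first slot at or after $K$ in which the channel is free. Sum this inequality over the at most $K$ decisions made before $K$. Since $V\ge0=V(0)$,
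$$\mathbb E\sum_{k<\kappa}Y_k\le\Gamma\,\mathbb E\kappa.$$
At most one $Y_k$ with $K\le k<\kappa$ is nonzero. Also, $Y_k\ge-1/(Np)$, because $\eta_k=-1$ forces $\Delta_k=0$. For every $R>0$,
$$\mathbb E\kappa-K\le\mathbb E\max_{0\le i<K}T_i\le R+K\,\mathbb E(T-R)^+,$$
so $\mathbb E\kappa=K+o(K)$. Hence $\mathbb E\sum_{k<K}Y_k\le\Gamma K+o(K)$.

By (2), $\mathbb E\psi(\Delta_K)$ is bounded. Equation (23) now gives the lower bound $\theta-\lambda\Gamma/p=\bar\Delta_{\tau^*}$.

Finally, if $\lambda>0$ and $\tau^*>1$, then (19) gives $\bar\Delta_2<\bar\Delta_1$. This proves the last assertion. ∎

## Appendix H: Proof of Theorem 5

**Upper bound.** If $\lambda=0$, the ratio is one. Assume $\lambda>0$, and put $\gamma_\tau=\lambda N\Gamma_\tau/(N-1)$, so that $\bar\Delta_\tau=\theta(1-\gamma_\tau)$.

Write $\Gamma=\Gamma_{\tau^*}$. We have $\Gamma>0$, and (1) gives $\bar\Delta_{\tau^*}\ge q-\lambda>0$. Thus $\gamma_{\tau^*}=e^{-x}$ for some $x>0$.

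By (12),
$$(\Gamma-\Gamma_1)L_1=\sum_{n=2}^{\tau^*}e_n(b-\Gamma h_n).$$
Each factor $b-\Gamma h_n$ is nonnegative by (20). Lemma 2 gives $e_n\le1-w$, and the formula for $w$ gives $1-w\ge\lambda\beta$. Therefore
$$e_n(b-\Gamma h_n)\le\beta(1-\lambda\Gamma h_n)=\beta(1-e^{-x}q^{1-n})\le\beta\big(1-e^{p(n-1)-x}\big).$$
Comparing the sum with the integral of the decreasing function $(1-e^{s-x})^+$ gives
$$(\Gamma-\Gamma_1)L_1\le\frac\beta p\int_0^x(1-e^{s-x})\,ds=\frac{\beta\,r(x)}{Np}. \tag{24}$$

Next, $\delta_n(t)\ge q^{n-1}/N$ for $n\le t$. Since $q-\lambda=(N-1)p$,
$$g_{t-1}-\lambda^{t-1}=p\sum_{i=0}^{t-2}q^i\lambda^{t-2-i}\le Np\sum_{n=1}^{t-1}\delta_n(t).$$
Hence $\Gamma_1L_1\ge a\ge\beta/(Np)$. Combining this with (24) gives $\Gamma\le(1+r(x))\Gamma_1$. It follows that
$$\frac{\bar\Delta_1}{\bar\Delta_{\tau^*}}\le\frac{1-e^{-x}/(1+r(x))}{1-e^{-x}}=1+\frac{r(x)}{(1+r(x))(e^x-1)}\le\rho_N. \tag{25}$$

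**Sharpness.** Fix $x>0$ and put
$$\mu=\frac{e^x(1+r(x))-1}{N-1}>0.$$
Let $D=1$. Let $T=1$ with probability $1-p$ and $T=\lceil\mu/p^2\rceil$ with probability $p$. We let $p\to0$.

For $n\le t$, we have $\delta_n(t)\le q^{n-1}$ and $u_n(t,1)\le q^n$. Also, $u_n(1,1)=(N-1)p$ for all $n$. Therefore
$$pm\to\mu,\qquad b\to1,\qquad pa\to\frac1N,\qquad pc\to0,\qquad \sup_n|e_n-1|\to0.$$
For $\tau=\lceil x/p\rceil$, equation (13) gives $pH_\tau\to Ne^x/(N-1)-1$. Substitution in (12) yields
$$\gamma_1\to\frac1{1+(N-1)\mu}=\frac{e^{-x}}{1+r(x)},\qquad \gamma_\tau\to\frac{1+Nx}{(N-1)\mu+Ne^x-N+1}=e^{-x}.$$
Thus $\bar\Delta_1/\bar\Delta_\tau$ tends to the middle expression in (25). Since $\bar\Delta_{\tau^*}\le\bar\Delta_\tau$ and $x$ is arbitrary, the supremum is $\rho_N$.

**Growth in $N$.** The inequalities $r(x)\le Nx^2/2$ and $e^x-1\ge x$ give
$$\rho_N-1\le\sup_{x>0}\frac{Nx/2}{1+Nx^2/2}=\sqrt{N/8}.$$
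At $x=\sqrt{2/N}$, we have $r(x)\to1$ and $(e^x-1)/x\to1$ as $N\to\infty$. This gives the matching asymptotic lower bound. ∎
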